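# On estimation of cyclic long-memory processes sampled at unobserved random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic long-memory Gaussian process is observed at $n$ points of a renewal process, and the sampling times are not recorded. Such sampling removes the spectral pole, and second-order information does not give any polynomial rate for its parameters. This paper shows that the pole survives in moments of order four. Explicit filter-type statistics estimate the cyclic frequency $s_0$ and the memory parameter $\alpha$ simultaneously at the rate
$$n^{-\beta/(2\beta+\max(1,\,3-8\alpha))},$$
with an extra logarithm at $\alpha=1/4$. Here $\beta$ is the smoothness of the nonparametric spectral factor. For $\alpha>1/4$ this rate is minimax, and it cannot be improved even if the times are revealed. For $\alpha<1/4$ the exponent is optimal once poles of strength $n^{-\eta}$, with arbitrarily small $\eta>0$, are admitted.

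## 1. Introduction

A spectral singularity at a non-zero frequency describes a cycle whose correlations decay hyperbolically. A standard semiparametric model is
$$f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},\qquad s_0>0,\quad 0<\alpha<1/2. \tag{1}$$
For regularly sampled series, an unknown pole and its exponent were estimated in [8, 11, 12]. The pole can then be located with an error close to $n^{-1}$. Simultaneous filter-type estimators for continuous records were developed in [1, 2]. Ayache, Kravchenko and Olenko [3] transferred them to grids whose step tends to zero, and proposed sampling at random locations as an open direction.

All these methods need the observation times. In sediment cores and similar records, only the order of the measurements may be reliable, and timing errors accumulate. The classical model for this situation is
$$Y_k=X(T_k),\qquad k=1,\dots,n,$$
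where the renewal times $T_k$ are not observed. Shapiro and Silverman [19] and Beutler [6] studied when the autocovariances of $Y$ determine $f$. Masry [13] constructed consistent estimates of $f$ for Poisson sampling. Second-order effects of sampling on long memory were investigated in [17], and limit theory and inference for a pole at the origin in [15, 16].

A pole at the origin survives renewal sampling with finite mean gaps. A cyclic pole does not, because the phase $s_0T_k$ performs a random walk on the circle. We prove that $Y$ has summable autocovariances and that they do not suffice for any polynomial rate (Theorem 1).

The lost information reappears at order four. If $\varphi$ is the characteristic function of the gaps, then
$$k^{2-4\alpha}\operatorname{Cov}(Y_{-j}Y_0,\,Y_k^2)\longrightarrow C\operatorname{Re}\big(\varphi(s_0)^j\big),\qquad k\to\infty,$$
where $C>0$ does not depend on $j$. The decay exponent gives $\alpha$, and ratios for different $j$ give $s_0$. From this relation we construct estimators with the rate in the abstract (Theorem 3). To the best of our knowledge, these are the first polynomial rates in this semiparametric problem. No normalization of $h$ at the origin is needed, and the estimator of $\alpha$ does not use the gap law. Theorems 4 and 5 give the lower bounds.

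Several ingredients have earlier sources. The insensitivity of intensity correlations to phase noise goes back to Hanbury Brown and Twiss [10]. Squares of cyclic processes are known to have long memory when $\alpha>1/4$, see [14]. In that range, quadratic statistics of second-chaos processes converge slowly [5]. We remove both the slow component and the bias by a Richardson-type choice of filters.

Theorem 4 uses a two-point perturbation in the spirit of [9]. Theorem 5 has to compare two non-Gaussian mixtures, and is proved by integrating by parts in the hidden times. It uses a splitting of the gap law as in [4], and a Hermite polynomial bound related to that of [18]. Square summability of the covariances plays the same role there as it does for long-range spin glasses [7].

Section 2 states the assumptions. Sections 3 and 4 study statistics of orders two and four. Section 5 constructs the estimators and proves the main result. Section 6 contains the lower bounds, and Section 7 lists remaining problems.

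## 2. Definitions and assumptions

We write $\langle x\rangle=1+|x|$ and $\widehat g(t)=\int e^{i\lambda t}g(\lambda)d\lambda$. For random variables, $\|\cdot\|_p$ is the $L_p$ norm. The letters $C,c$ denote positive constants that may change from line to line. The symbol $O(L^{-\infty})$ means $O(L^{-N})$ for every $N$. We fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$.

Let $X(t)$, $t\in\mathbb R$, be a measurable real stationary centred Gaussian process with spectral density $f$ and covariance $B=\widehat f$. Fix an integer $\beta\ge2$, numbers $0<s_1<s_2$ and $0<\alpha_1<\alpha_2<1/2$, and a sufficiently large constant $M$.

**Assumption 1.** The density $f$ has the form (1) with $(s_0,\alpha)\in[s_1,s_2]\times[\alpha_1,\alpha_2]$. The function $h$ is even, non-negative and $\beta$ times continuously differentiable, $h(s_0)>0$, and
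$$\sup_{|\lambda|\le3s_2}|h^{(i)}(\lambda)|\le M,\qquad \int_{|\lambda|\ge2s_2}|f^{(i)}(\lambda)|d\lambda\le M,\qquad 0\le i\le\beta.$$

Denote this class by $\mathcal F$, and call $h(s_0)$ the *strength* of the pole. Constants in all upper bounds are uniform over $\mathcal F$. We use throughout
$$\gamma=1-2\alpha,\qquad \kappa=\max(1,4\gamma-1)=\max(1,3-8\alpha).$$

**Assumption 2.** Let $T_0=0$. The gaps $\Delta_k=T_k-T_{k-1}$, $k\in\mathbb Z$, are positive, independent, identically distributed and independent of $X$. They have mean one and finite moments of all orders. Their law dominates a positive multiple of Lebesgue measure on some interval.

The mean only fixes the unit of time. Constants may depend on the gap law. For $\varphi(\lambda)=\mathbb Ee^{i\lambda\Delta_1}$, Assumption 2 gives
$$\sup_{|\lambda|\ge s_1/2}|\varphi(\lambda)|<1,\qquad |1-\varphi(\lambda)|\ge c\min(|\lambda|,1),\qquad P(|T_k-k|>k/2)=O(k^{-\infty}). \tag{2}$$
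The data are $Y_k=X(T_k)$, $1\le k\le n$. Put $\rho_j=\operatorname{Re}(\varphi(s_0)^j)$ for $j=0,1,2$.

The last assumption is used only to convert estimates of $\rho_1,\rho_2$ into an estimate of $s_0$.

**Assumption 3.** A Lipschitz function $\Phi:\mathbb R^2\to\mathbb R$ is known such that $\Phi(\rho_1,\rho_2)=s_0$ for every $s_0\in[s_1,s_2]$.

**Remark 1.** One has $|\varphi(s_0)|^2=2\rho_1^2-\rho_2$. For Gamma gaps of shape $\nu$, which include Poisson sampling,
$$s_0=\nu\big((2\rho_1^2-\rho_2)^{-1/\nu}-1\big)^{1/2}.$$
Assumption 3 can also hold for an unknown gap law. If the law is symmetric about its mean and $s_2<\pi/2$, then $e^{-is_0}\varphi(s_0)$ is real and at least $\cos s_2$. Hence
$$s_0=\arccos\frac{\rho_1}{\sqrt{2\rho_1^2-\rho_2}}.$$
Both formulas have Lipschitz extensions from the admissible values to $\mathbb R^2$.

**Remark 2.** Add to $f$ the multiple of $\chi(|\lambda|/A-2)$ that has integral one. For large $A$, this increases the bounds in Assumption 1 by at most one. As $A\to\infty$, the added covariance tends to $\mathbf 1_{\{t=0\}}$. Conditioning on the times shows that, for fixed $n$, the law of the data converges in total variation to that of $X(T_k)+\xi_k$, with independent standard normal $\xi_k$. Thus Gaussian measurement noise is a limiting case of the model.

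**Definition 1.** Two laws are *indistinguishable* if their total variation distance is at most $1/2$.

If the corresponding parameters differ by $\varepsilon$, every estimator has an error of at least $\varepsilon/2$ with probability at least $1/4$ under one of the two laws. For centred Gaussian vectors, Pinsker's inequality bounds the total variation distance by
$$\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\big\|_{HS}, \tag{3}$$
provided that this Hilbert–Schmidt norm is at most $1/2$.

## 3. Second-Order Discrete Statistics

This section describes what the random times do to the covariance. For $j=0,1,2$, let
$$B_j(t)=\mathbb EB(t+T_j)=\int e^{i\lambda t}\varphi(\lambda)^jf(\lambda)d\lambda,$$
and put
$$c_f=2\Gamma(\gamma)\sin(\pi\alpha)(2s_0)^{-2\alpha}h(s_0)\asymp h(s_0).$$

**Lemma 1.** *For $t\ge1$,*
$$B_j(t)=2\operatorname{Re}\Big(e^{is_0t}\sum_{m=0}^{\beta-1}b_{jm}t^{-\gamma-m}\Big)+\widehat g_j(t)+O(t^{-\infty}), \tag{4}$$
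*where $b_{j0}=c_f\varphi(s_0)^j$ and $|b_{jm}|\le C$. Moreover, $\int|g_j|\le C$, $|\widehat g_j(t)|\le Ct^{-\beta}$, and*
$$|g_j(\lambda)|\le C\big||\lambda|-s_0\big|^{\beta-2\alpha}\qquad\text{if }\big||\lambda|-s_0\big|\le s_1/4.$$

*Proof.* Put $u=\lambda-s_0$. Near $u=0$, one has $\varphi^jf=|u|^{-2\alpha}H_j(u)$, where $H_j$ has $\beta$ bounded derivatives. Let $P_j$ be its Taylor polynomial of degree $\beta-1$. Obtain $g_j$ by subtracting from $\varphi^jf$ the function $\chi(2u/s_1)|u|^{-2\alpha}P_j(u)$ and its conjugate reflection at $-s_0$.

Near the poles, $g_j^{(i)}=O(|u|^{\beta-i-2\alpha})$ for $i\le\beta$. Thus $g_j^{(\beta-1)}$ is absolutely continuous, and all derivatives up to order $\beta$ have bounded $L_1$ norms. This proves the assertions about $g_j$. Formula (4) follows from the standard transform
$$\int\chi(2u/s_1)|u|^{-2\alpha}u^me^{iut}du=2\Gamma(\gamma)\sin(\pi\alpha)\Big(-i\frac d{dt}\Big)^mt^{-\gamma}+O(t^{-\infty}).\qquad\square$$

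Since $\beta>\gamma+1$, Lemma 1 and (2) imply
$$B(t)=2c_ft^{-\gamma}\cos(s_0t)+O(t^{-\gamma-1}),\qquad \|B(T_k-T_l)\|_p\le C_p\langle k-l\rangle^{-\gamma}, \tag{5}$$
for $t\ge1$ and every finite $p$.

Fix a smooth function $\zeta$ equal to one on $[1/4,4]$ and supported in $[1/8,8]$.

**Lemma 2.** *Let $L/2\le k\le2L$, and let $p\ge0$ range over a bounded set. There are bounded coefficients $d_m(p)$, with $d_0(p)=1$, such that for every $N$*
$$\mathbb E\,\zeta(T_k/L)T_k^{-p}=\sum_{m<N}d_m(p)k^{-p-m}+O(L^{-p-N}).$$
*If $|\omega|\ge s_1$, then $\mathbb E\,\zeta(T_k/L)T_k^{-p}e^{i\omega T_k}=O(L^{-\infty})$.*

*Proof.* Expand $\zeta(t/L)t^{-p}$ at $t=k$ with a remainder of order $2N$. The moment $\mathbb E(T_k-k)^i$ is a polynomial in $k$ of degree at most $i/2$. This gives the first assertion.

For the second, write
$$\zeta(t/L)t^{-p}=L^{-p}\int\vartheta_p(x)e^{ixt/L}dx \tag{6}$$
with a Schwartz function $\vartheta_p$. The expectation equals $L^{-p}\int\vartheta_p(x)\varphi(\omega+x/L)^kdx$. Use (2) for $|x|\le Ls_1/2$, and the decay of $\vartheta_p$ elsewhere. $\square$

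In all lower bounds, $(s_0,\alpha)$ is a fixed interior point of the parameter rectangle, and $u=|\lambda|-s_0$. We use the reference density
$$f_*(\lambda)=\chi(2u/s_1)|u|^{-2\alpha}+\frac{1-\chi(4u/s_1)}{1+\lambda^2}.$$
It equals $|u|^{-2\alpha}$ for $|u|\le s_1/8$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) $\operatorname{Cov}(Y_0,Y_k)=O(k^{-\beta})$. In particular, $Y$ has a continuous spectral density.*

*(b) For every $\eta>0$ and all large $n$, there are two densities in $\mathcal F$ with strengths bounded below and with parameters $(s_0,\alpha)$ and $(s_0+\varepsilon,\alpha-\varepsilon)$, where $\varepsilon\ge n^{-\eta}$, that have the following property. The two centred Gaussian vectors with the same covariances as $(Y_1,\dots,Y_n)$ are indistinguishable.*

*Proof.* Part (a) follows by applying Lemmas 1 and 2 to $\mathbb EB(T_k)$.

For (b), fix a large integer $N$, and put $L=n^{1/N}$ and $\varepsilon=L^{-(\beta+2)/\gamma}$. Let
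$$g(u)=\chi(Lu)\big(|u-\varepsilon|^{-2(\alpha-\varepsilon)}-|u|^{-2\alpha}\big).$$
Then $\int|g|\le C\varepsilon^\gamma$. Choose $\vartheta_m\in C_c^\infty(2,3)$ with $\int x^i\vartheta_m(x)dx=\mathbf 1_{\{i=m\}}$ for $0\le i,m<N$. Define
$$f_1=f_*+g(u)-\sum_{m<N}a_m\vartheta_m(Lu),\qquad a_m=L\int(Lu)^mg(u)du=O(L^{-\beta-1}).$$

The function $f_1|u-\varepsilon|^{2(\alpha-\varepsilon)}-1$ vanishes for $|Lu|\le1/2$. On the rest of $|u|\le s_1/8$, its derivative of order $i\le\beta$ is $O(\varepsilon L^{i+1}+L^{i-\beta-1})=o(1)$. Outside this neighbourhood $f_1=f_*$. Hence $f_1\in\mathcal F$ has the required parameters and strength.

Near each pole, $f_1-f_*$ is supported in $|u|\le3/L$ and has $N$ vanishing moments. Taylor's formula and (2) give, for some $q<1$,
$$\Big|\int\varphi(\lambda)^k(f_1-f_*)(\lambda)d\lambda\Big|\le CL^{-N}\langle k\rangle^Nq^k,\qquad k\ge0.$$
The left side is the difference of the sampled autocovariances. Under $f_*$, the spectral density of $Y$ is
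$$\frac1{2\pi}\int\frac{1-|\varphi(\lambda)|^2}{|1-\varphi(\lambda)e^{-ix}|^2}f_*(\lambda)d\lambda\ge\frac1{8\pi}\int(1-|\varphi|^2)f_*>0.$$
Thus the square of (3) is $O(nL^{-2N})=o(1)$. Finally, $\varepsilon\ge n^{-\eta}$ if $N$ is large. $\square$

Consequently, no guarantee that depends only on the autocovariances of the data can give a polynomial rate.

## 4. Fourth-Order Discrete Statistics

For a real filter $\psi\in C_c^\infty(1,2)$, define its Mellin transform and its weights by
$$\widetilde\psi(p)=\int\psi(x)x^{-p}dx,\qquad w_k=L^{-1}\psi(k/L).$$
In this section $L$ is an integer with $n^{1/(2\beta+4)}\le L\le n^{1/4}$. Poisson summation gives
$$\sum_kw_kk^{-p}=L^{-p}\widetilde\psi(p)+O(L^{-\infty}). \tag{7}$$

**Definition 2.** For $j=0,1,2$, the fourth-order filter statistic is
$$S_j(\psi)=\frac1{n-2L-2}\sum_{t=3}^{n-2L}\sum_kw_k\,Y_{t-j}Y_tY_{t+k}^2.$$

The bounds below are uniform when $\psi$ ranges over a bounded subset of a fixed finite-dimensional space.

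**Lemma 3.** *There are bounded coefficients $c_{jm}$ and $c_{jm}^\pm$, with $c_{j0}=2c_f^2\rho_j$, such that*
$$\sum_kw_k\mathbb E\big[B_j(T_k)B(T_k)\big]=L^{-2\gamma}\Big(\sum_{m<\beta}c_{jm}L^{-m}\widetilde\psi(2\gamma+m)+O(L^{-\beta})\Big), \tag{8}$$
$$\sum_kw_k\mathbb E\big[B_j(T_k)e^{\pm is_0T_k}\big]=L^{-\gamma}\Big(\sum_{m<\beta}c_{jm}^\pm L^{-m}\widetilde\psi(\gamma+m)+O(L^{-\beta})\Big). \tag{9}$$

*Proof.* By (2), we may insert $\zeta(T_k/L)$ with an error $O(L^{-\infty})$. Substitute (4). Lemma 2 and (7) turn the terms without $\widehat g_j$ or $\widehat g_0$ into the stated expansions. The product $\widehat g_j\widehat g_0$ contributes $O(L^{-2\beta})$, which is $O(L^{-2\gamma-\beta})$.

It remains to prove that
$$\sum_kw_k\mathbb E\big[\zeta(T_k/L)T_k^{-p}e^{\pm is_0T_k}\widehat g_j(T_k)\big]=O(L^{-p-\gamma-\beta}). \tag{10}$$
Put $\Omega(\nu)=\sum_kw_k\varphi(\nu)^k$. Summation by parts gives $|(1-\varphi)^N\Omega|\le CL^{-N}$. Hence, by (2),
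$$|\Omega(\nu)|\le C\langle L\nu\rangle^{-N}+CL^{-N}.$$
By (6), the left side of (10) equals $L^{-p}\iint\vartheta_p(x)g_j(\lambda)\Omega(\lambda\pm s_0+x/L)\,dx\,d\lambda$. For large $N$, Lemma 1 bounds it by
$$CL^{-p}\int|g_j(\lambda)|\big(\langle L(\lambda\pm s_0)\rangle^{-N}+L^{-N}\big)d\lambda\le CL^{-p-(\beta+1-2\alpha)}.\qquad\square$$

Let $\Lambda_L=\sum_{r=1}^Lr^{-2\gamma}$, and note that $\Lambda_L\ge\max(1,L^{1-2\gamma})$. The second term in the next bound is the slow component mentioned in the introduction.

**Lemma 4.** *Let $\widetilde\psi(0)=0$. Put $e_\psi=L^{-\beta}$ if $\widetilde\psi(\gamma+m)=0$ for $0\le m<\beta$, and $e_\psi=1$ otherwise. Then*
$$\operatorname{Var}S_j(\psi)\le\frac Cn\Big(\frac{\Lambda_L^2}L+e_\psi^2L^{-2\gamma}\Lambda_n\Big). \tag{11}$$

*Proof.* Since $\sum w_k=O(L^{-\infty})$, we may replace $Y_{t+k}^2$ by $V_{t+k}=Y_{t+k}^2-B(0)$. Given the times, $Y$ is Gaussian. Denote the corresponding Wick products by colons, and put $B_{a,b}=B(T_b-T_a)$. Then
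$$\begin{aligned}Y_{t-j}Y_tV_{t+k}={}&2B_{t-j,t+k}B_{t,t+k}+B_{t-j,t}V_{t+k}\\&+2B_{t-j,t+k}\,{:}Y_tY_{t+k}{:}+2B_{t,t+k}\,{:}Y_{t-j}Y_{t+k}{:}+{:}Y_{t-j}Y_tY_{t+k}^2{:}\,.\end{aligned} \tag{12}$$
We bound the five contributions separately.

*The first term.* Its weighted sum over $k$ is a $(2L+2)$-dependent sequence in $t$. By (5), this sequence has $L_2$ norm $O(L^{-2\gamma})$. The variance of its average is at most $CL^{1-4\gamma}/n\le C\Lambda_L^2/(nL)$.

*The second term.* By (5), $\mathbb EV_tV_{t'}\le C\langle t-t'\rangle^{-2\gamma}$. Split $B_{t-j,t}$ into its mean and a bounded centred variable $\eta_t$.

In $\sum_t\sum_kw_kV_{t+k}$, the coefficients of the $V_l$ are $O(L^{-\infty})$, except for $O(L)$ bounded coefficients at the two ends. The mean part therefore contributes $O(L\Lambda_L/n^2)$.

The variables $\eta_t\sum_kw_kV_{t+k}$ have second moments $O(\Lambda_L/L)$. Those with indices $t$ and $t'\ge t+2$ are orthogonal. Indeed, after conditioning on the times, $\eta_t$ is independent of all other factors in their product. This part contributes $O(\Lambda_L/(nL))$. Both bounds are covered by (11).

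*The last three terms.* Each of them gives a stationary centred sequence
$$W_t=\sum_kw_k\,\omega_{t,k}\,{:}\prod_{i=1}^qY_{t+u_i}{:}\,,\qquad u_i=u_i(k)\in\{-j,0,k\}.$$
Either $q=2$ and $\|\omega_{t,k}\|_p\le C_pL^{-\gamma}$, or $q=4$ and $\omega_{t,k}=1$. With $u_i'=u_i(k')$, Wick's formula gives
$$\mathbb EW_0W_r=\sum_{k,k'}w_kw_{k'}\sum_\sigma\mathbb E\Big[\omega_{0,k}\,\omega_{r,k'}\prod_{i=1}^qB_{u_i,\,r+u'_{\sigma(i)}}\Big], \tag{13}$$
where $\sigma$ runs over the permutations of $1,\dots,q$.

First let $0\le r<8L$, and apply Hölder's inequality with (5). For $q=2$, the Cauchy–Schwarz inequality in $r$ gives $\sum_r|\mathbb EW_0W_r|\le CL^{-2\gamma}\Lambda_L$. For $q=4$, every expectation in (13) is bounded by
$$C\big(\langle r\rangle\langle r+k'-k\rangle\big)^{-2\gamma}+C\big(\langle r+k'\rangle\langle r-k\rangle\big)^{-2\gamma}.$$
The sum of this expression over $r,k,k'$ is $O(L\Lambda_L^2)$. In both cases,
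$$\sum_{0\le r<8L}|\mathbb EW_0W_r|\le C\Lambda_L^2/L. \tag{14}$$

Now let $r\ge8L$. The variable $G=T_{r-j}-T_k$ is a sum of between $r/2$ and $r$ gaps. We may insert $\zeta(G/r)$ in (13) with an error $O(r^{-\infty})$. Each covariance in the product has the form $B(G+x+x')$. Here $x,x'\ge0$ have $L_p$ norms $O(L)$, and depend on the gaps to the left and to the right of $G$, respectively. These three groups of gaps are independent. By (5),
$$B(G+x+x')=2c_fG^{-\gamma}\cos\big(s_0(G+x+x')\big)+O\big((1+x+x')r^{-\gamma-1}\big).$$

Expand the cosines into exponentials with signs $\epsilon_1,\dots,\epsilon_q$. By Lemma 2, the factor that depends on $G$ has expectation $O(r^{-\infty})$ if $\sum\epsilon_i\ne0$. If $\sum\epsilon_i=0$, its expectation is $r^{-q\gamma}(1+O(L/r))$. The sums over $k$ and $k'$ factorize in the leading term, so
$$|\mathbb EW_0W_r|\le Cr^{-q\gamma}\big(E_q^2+L^{1-(4-q)\gamma}r^{-1}\big), \tag{15}$$
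where
$$E_q=\max_{\sum\epsilon_i=0}\Big|\sum_kw_k\mathbb E\Big[\omega_{0,k}\exp\Big(is_0\sum_i\epsilon_iT_{u_i}\Big)\Big]\Big|.$$

For $q=2$, formula (9) gives $E_2\le Ce_\psi L^{-\gamma}$. For $q=4$, consider the two signs attached to the index $k$. If they are equal, the expectation contains the exponentially small factor $\varphi(\pm2s_0)^k$. If they are opposite, it does not depend on $k$, and $\sum w_k=O(L^{-\infty})$. Thus $E_4=O(L^{-\infty})$.

The sum of (15) over $8L\le r\le n$ is therefore at most $Ce_\psi^2L^{-2\gamma}\Lambda_n+CL^{1-4\gamma}$. Together with (14), this proves (11). $\square$

Put $\ell_n=\min(\log n,|1-4\alpha|^{-1})$, and define the normalized error
$$\mathcal E_j(\psi)=\frac{L^{2\gamma}}{4c_f^2}S_j(\psi)-\rho_j\widetilde\psi(2\gamma).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $\eta_0>0$, depending only on $\mathcal F$, such that $\widetilde\psi(0)=0$ implies*
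$$\|\mathcal E_j(\psi)\|_2\le Ch(s_0)^{-2}n^{-4\eta_0}. \tag{16}$$
*If $\widetilde\psi$ also vanishes at $\gamma+m$ for $0\le m<\beta$ and at $2\gamma+m$ for $1\le m<\beta$, then*
$$\|\mathcal E_j(\psi)\|_2\le Ch(s_0)^{-2}\Big(L^{-\beta}+\ell_n\sqrt{L^\kappa/n}\Big). \tag{17}$$

*Proof.* By (12), $\mathbb ES_j(\psi)$ is twice the left side of (8), up to $O(L^{-\infty})$. Hence $c_f^2\,\mathbb E\mathcal E_j(\psi)$ is $O(L^{-1})$ in the first case and $O(L^{-\beta})$ in the second.

For $K\le n$, one has $\Lambda_K\le C\ell_nK^{\max(1-2\gamma,0)}$. Lemma 4 then gives
$$c_f^4\operatorname{Var}\mathcal E_j(\psi)\le C\ell_n^2L^\kappa/n+Ce_\psi^2\,\ell_nL^{2\gamma}n^{-\min(2\gamma,1)}.$$
Since $L\le n^{1/4}$ and $\kappa<3$, both the first term and the coefficient of $e_\psi^2$ are $O(n^{-c})$. The two assertions follow. $\square$

## 5. Estimation of $(s_0,\alpha)$

The zeros required in Theorem 2 depend on the unknown $\gamma$. We locate them by iteration.

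Fix a non-negative, non-zero $\psi_*\in C_c^\infty(1,2)$, and let $D\psi(x)=(x\psi(x))'$. Integration by parts gives $\widetilde{D\psi}(p)=p\widetilde\psi(p)$. For $\theta\in[0,1]$, put
$$Q_\theta(p)=p\prod_{m=0}^{\beta-1}(p-\theta-m)\prod_{m=1}^{\beta-1}(p-2\theta-m),\qquad \psi_\theta=Q_\theta(D)\psi_*.$$
Both $\psi_\gamma$ and $D\psi_\gamma$ have all the required zeros. Also, $|\widetilde\psi_\gamma(2\gamma)|\ge c$, because $\gamma$ stays in a compact subset of $(0,1)$.

Let $\mathcal T(x)=\max(0,\min(x,1))$. Ratios with a zero denominator are set to zero.

**Definition 3.** Using the scale $\lfloor n^{1/5}\rfloor$, compute
$$\theta_0=\mathcal T\Big(\frac{S_0(D^2\psi_*)}{2S_0(D\psi_*)}\Big).$$
Let $L$ be the largest power of two not exceeding $n^{1/(2\beta+\max(1,4\theta_0-1))}$. Using this scale, compute
$$\theta_{i+1}=\mathcal T\Big(\frac{S_0(D\psi_{\theta_i})}{2S_0(\psi_{\theta_i})}\Big),\qquad 0\le i<I=\lceil\log n\rceil.$$
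The estimators are
$$\widehat\alpha=\frac{1-\theta_I}2,\qquad \widehat\rho_j=\frac{S_j(\psi_{\theta_I})}{S_0(\psi_{\theta_I})},\qquad \widehat s_0=\Phi(\widehat\rho_1,\widehat\rho_2).$$

We can now state the main result.

**Theorem 3.** *Let Assumptions 1–3 hold, and put*
$$\delta_n=\ell_n\,n^{-\beta/(2\beta+\max(1,\,3-8\alpha))}.$$
*For all $f\in\mathcal F$ with $h(s_0)\ge n^{-\eta_0}$ and all $x\ge1$,*
$$P\Big(|\widehat s_0-s_0|+|\widehat\alpha-\alpha|>\frac{x\,\delta_n}{h(s_0)^2}\Big)\le C\big(x^{-2}+n^{-\eta_0}\big).$$
*Without Assumption 3, the same bound holds for the errors of $\widehat\alpha$, $\widehat\rho_1$ and $\widehat\rho_2$.*

*Proof.* We may assume that $n$ is large. Let $L_*=n^{1/(2\beta+\kappa)}$, and let $\mathcal L$ be the set of powers of two in $[L_*/4,2L_*]$. It has at most four elements.

Let $Z_1$ be the maximum of $|\mathcal E_j(D^i\psi_*)|$ over $j\le2$, $1\le i\le2\beta+1$, and all scales in $\mathcal L\cup\{\lfloor n^{1/5}\rfloor\}$. Let $Z_2$ be the maximum of $|\mathcal E_j(\psi_\gamma)|$ and $|\mathcal E_0(D\psi_\gamma)|$ over $j\le2$ and the scales in $\mathcal L$. Then $Z_2\le CZ_1$, and Theorem 2 gives
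$$P(Z_1>n^{-\eta_0})\le Cn^{-2\eta_0},\qquad \|Z_2\|_2\le C\delta_n/h(s_0)^2.$$

Suppose that $Z_1\le n^{-\eta_0}$. Then $|\theta_0-\gamma|\le CZ_1$, so the selected scale belongs to $\mathcal L$. The filter $\psi_\theta$ is a linear combination of the $D^i\psi_*$, $1\le i\le2\beta$, with coefficients polynomial in $\theta$. Therefore, simultaneously for all $\theta\in[0,1]$,
$$|\mathcal E_j(\psi_\theta)|+|\mathcal E_0(D\psi_\theta)|\le2Z_2+CZ_1|\theta-\gamma|. \tag{18}$$

Near $\gamma$, one has $|\widetilde\psi_\theta(2\gamma)|\ge c$. Since $\widetilde{D\psi_\theta}(2\gamma)=2\gamma\widetilde\psi_\theta(2\gamma)$, induction shows that all iterates stay near $\gamma$ and satisfy
$$|\theta_{i+1}-\gamma|\le CZ_2+CZ_1|\theta_i-\gamma|.$$
As $CZ_1\le e^{-1}$, this yields $|\theta_I-\gamma|\le CZ_2+n^{-1}$. By (18), also $|\widehat\rho_j-\rho_j|\le C(Z_2+n^{-1})$. Chebyshev's inequality and the Lipschitz property of $\Phi$ complete the proof. $\square$

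**Remark 3.** If the estimators use the first $2^{\lfloor\log_2n\rfloor}$ observations, the Borel–Cantelli lemma makes them strongly consistent, with errors $O(\delta_n\log n)$. For $\beta=4$, the order of differentiability assumed in [3], the exponent in $\delta_n$ lies between $4/11$ and $4/9$. If $f$ satisfies Assumption 1 for every $\beta$, with constants depending on $\beta$, then every exponent below $1/2$ is attainable.

## 6. Lower bounds

Both lower bounds for $\alpha$ use the same perturbation. For large $L$ and $0<\varepsilon\le L^{-\beta}$, let
$$J(x)=\chi(x)|x|^{-2\alpha}(|x|^{2\varepsilon}-1)+c_\varepsilon\chi(|x|-2),$$
where $c_\varepsilon\ge0$ is chosen so that $\int J=0$. Then $c_\varepsilon=O(\varepsilon)$ and
$$|J(x)|\le C\varepsilon|x|^{-2\alpha}\big(1+\big|\log|x|\big|\big)\mathbf 1_{\{|x|\le3\}}. \tag{19}$$
The positive function
$$|u|^{2(\alpha-\varepsilon)}\big(|u|^{-2\alpha}+L^{2\alpha}J(Lu)\big) \tag{20}$$
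equals $L^{2\varepsilon}=1+o(1)$ for $|Lu|\le1/2$. Elsewhere on bounded sets, its derivative of order $i\ge1$ is $O(\varepsilon L^i)$. Thus adding $L^{2\alpha}J(Lu)$ changes the memory parameter to $\alpha-\varepsilon$ and keeps $\beta$ derivatives of the regular factor bounded.

**Theorem 4.** *Let Assumption 2 hold, and let $n$ be large.*

*(a) There are two densities in $\mathcal F$, with strengths bounded below, whose memory parameters differ by $cn^{-\beta/(2\beta+1)}$ and for which the laws of $(T_k,Y_k)_{k\le n}$ are indistinguishable.*

*(b) Suppose that the gaps have a density $p$ such that $\sqrt p$ is locally absolutely continuous on $(0,\infty)$ and $\int x^2(p')^2/p<\infty$. Then there are two densities in $\mathcal F$, with strengths bounded below, whose poles differ by $cn^{-1/2}$ and for which the laws of $(Y_k)_{k\le n}$ are indistinguishable.*

*Proof.* (a) Take $L=n^{1/(2\beta+1)}$ and $\varepsilon=cL^{-\beta}$. Compare $f_*$ with $f_1=f_*+L^{2\alpha}J(Lu)$, conditionally on the times. With probability tending to one, $T_n\le2n$.

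Choose a Schwartz function $\vartheta$ with $\widehat\vartheta=1$ on $[-2,2]$. Every $P$ in the span of the functions $e^{i\lambda T_k}$ satisfies $P(\lambda)=n\int\vartheta(n(\lambda-\mu))P(\mu)d\mu$. Let $P_1,\dots,P_n$ be an orthonormal basis of this span in $L_2(f_*)$. For $|u|\le s_1/8$, Bessel's inequality gives
$$f_*(\lambda)\sum_k|P_k(\lambda)|^2\le f_*(\lambda)\,n^2\int\frac{|\vartheta(n(\lambda-\mu))|^2}{f_*(\mu)}d\mu\le Cn\big(1+|nu|^{-2\alpha}\big).$$
The matrix in (3) represents the compression to this span of multiplication by $f_1/f_*-1$. By (19), its squared Hilbert–Schmidt norm is at most
$$\int(f_1/f_*-1)^2f_*\sum_k|P_k|^2\,d\lambda\le Cn\varepsilon^2/L=Cc^2.$$
A small $c$ proves (a).

(b) If $X$ has density $f_*$, then $X(bt)$ has density $b^{-1}f_*(\lambda/b)$. This density has its pole at $bs_0$ and belongs to $\mathcal F$ for $b$ near one. Sampling $X(bt)$ with gaps $\Delta_k$ is the same as sampling $X$ with gaps $b\Delta_k$. The Hellinger distance between these gap laws is $O(|b-1|)$. Hence the total variation distance between the laws of the data is $O(\sqrt n\,|b-1|)$. $\square$

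The condition in (b) holds for all Gamma laws. For $\alpha<1/4$, part (a) does not match Theorem 3, and the proof of a matching bound has to use the fact that the times are hidden.

**Theorem 5.** *Let Assumption 2 hold, $\alpha<1/4$ and $\eta\in(0,1)$. Put*
$$\varepsilon=n^{-\beta/(2\beta+3-8\alpha)}.$$
*For all large $n$, there are two densities in $\mathcal F$, with parameters $(s_0,\alpha)$ and $(s_0,\alpha-\varepsilon)$ and with strengths at least $n^{-\eta}$, for which the laws of $(Y_k)_{k\le n}$ are indistinguishable.*

*Proof.* **Step 1: the two models.** Put
$$L=n^{1/(2\beta+4\gamma-1)},\qquad R=\lceil n^{\eta/(\beta+2)}\rceil,\qquad a=R^{-\beta-1},$$
so that $\varepsilon=L^{-\beta}$. For $\tau\in[0,1]$, let
$$F_\tau(v)=\chi(v)|v|^{-2\alpha}+\tau L^{2\alpha}J(Lv).$$
The density $\frac12aRF_\tau(Ru)$ has covariance
$$K_\tau(t)=a\cos(s_0t)\widehat F_\tau(t/R).$$
For $\tau=0,1$ it has the required parameters. By (20), the first $\beta$ derivatives of its factor $h$ are $O(aR^{\beta+1})=O(1)$. Its strength is at least $ca\ge n^{-\eta}$.

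By Remark 2, it suffices to show that the total variation distance between $P_0$ and $P_1$ tends to zero. Here $P_\tau$ is the law of $Y_k=U_\tau(T_k)+\xi_k$, $k\le n$, the Gaussian process $U_\tau$ has covariance $K_\tau$, and the $\xi_k$ are independent standard normal variables.

The transform used in Lemma 1, the bound (19) and the identity $\int J=0$ give, for every $i\ge0$,
$$|\widehat F_\tau^{(i)}(t)|\le C_i\langle t\rangle^{-\gamma},\qquad \big|(\widehat F_1-\widehat F_0)^{(i)}(t)\big|\le C_i\varepsilon L^{-\gamma}\min(1,\langle t\rangle/L). \tag{21}$$

**Step 2: splitting the gaps.** By Assumption 2, the gap law is a mixture in which one component has a density
$$\pi(x)=C\exp\big(-1/((x-x_1)(x_2-x))\big),\qquad 0<x_1<x<x_2.$$
All ratios $\pi^{(i)}/\pi$, $i\ge1$, are centred and square integrable under $\pi$. Call a gap *free* if it is drawn from $\pi$.

Partition $\mathbb Z$ into blocks of $R$ consecutive indices. Consider the blocks that meet $[1,n]$, and one more on each side. With probability tending to one, each of them contains at least $cR$ free gaps, and its other gaps sum to at most $2R$.

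Condition on which gaps are free and on the values of the others. The law of this information does not depend on $\tau$. It therefore suffices to obtain a uniform bound for the configurations just described. For all values of the free gaps, one then has
$$\langle(T_u-T_v)/R\rangle\asymp\langle(u-v)/R\rangle,\qquad 1\le u,v\le n. \tag{22}$$

Let $\Pi$ be the joint density of the free gaps. For a block $I$, let $\partial_I$ be the average of $\partial/\partial\Delta_k$ over its free gaps. For any blocks, not necessarily distinct,
$$\int\frac{(\partial_{I_1}\cdots\partial_{I_d}\Pi)^2}\Pi\,d\Delta\le C_dR^{-d}. \tag{23}$$
Indeed, $\partial_{I_1}\cdots\partial_{I_d}\Pi/\Pi$ is an average of at least $(cR)^d$ products of ratios $\pi^{(i)}(\Delta_k)/\pi(\Delta_k)$. These products have bounded $L_2$ norms. Products involving different sets of gaps are orthogonal, so each is orthogonal to all but $C_d$ others.

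**Step 3: a polynomial bound.** The conditional characteristic function of the data is
$$\mathcal C_\tau(z)=e^{-|z|^2/2}\int e^H\Pi\,d\Delta,\qquad H=-\frac12\sum_{u,v=1}^nK_\tau(T_u-T_v)z_uz_v.$$
Suppose that, for each $\tau$, there is a representation
$$\partial_\tau\mathcal C_\tau(z)=e^{-|z|^2/2}\sum_{q\le q_0}\ \sum_{\mathbf v\in\{1,\dots,n\}^q}z_{v_1}\cdots z_{v_q}\int c_{\mathbf v}(\Delta)e^Hd\Delta. \tag{24}$$
Then
$$\operatorname{TV}(P_0,P_1)^2\le q_0!\,\sup_\tau\sum_{\mathbf v}\int\frac{|c_{\mathbf v}|^2}\Pi\,d\Delta. \tag{25}$$

To see this, use the identity $\mathbb E[{:}\xi_{v_1}\cdots\xi_{v_q}{:}\,e^{iz\cdot\xi}]=i^qz_{v_1}\cdots z_{v_q}e^{-|z|^2/2}$. It shows that (24) equals $\mathbb E[\mathcal S_\tau e^{iz\cdot Y}]$, where
$$\mathcal S_\tau=\sum_{q,\mathbf v}i^{-q}\frac{c_{\mathbf v}}\Pi\,{:}\xi_{v_1}\cdots\xi_{v_q}{:}\,.$$
Uniqueness of Fourier transforms bounds the total variation distance by $\int_0^1\|\mathcal S_\tau\|_2d\tau$. Orthogonality of Wick products then gives (25).

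**Step 4: integration by parts.** Direct differentiation gives (24) with the polynomial
$$-\frac12\,\Pi\sum_{x,y}(K_1-K_0)(T_x-T_y)z_xz_y.$$
We improve this representation. Split the cosine in $K_1-K_0$ into two exponentials. At every stage, a *term* is a monomial $z_xz_y\prod_{l=1}^mz_{u_l}z_{v_l}$ with a coefficient
$$c=e^{i\Theta}\,\Psi_0(T_x-T_y)\prod_{l=1}^m\Psi_l(T_{u_l}-T_{v_l})\;\partial_{I_1}\cdots\partial_{I_d}\Pi,$$
$$\Theta=s_0\Big(\pm(T_x-T_y)+\sum_{l=1}^m\pm(T_{u_l}-T_{v_l})\Big).$$
Initially $m=d=0$ and $\Psi_0(t)=-\frac a4(\widehat F_1-\widehat F_0)(t/R)$.

Call the $2m+1$ indices $x,u_1,v_1,\dots,u_m,v_m$ *active*, counting them with multiplicity. A term is *closed* if an active index is within distance $2R$ of $y$. Closed terms are left unchanged.

For any other term, consider the maximal runs of consecutive blocks containing active indices. Some run contains an odd number of active indices. Choose the leftmost such run, and let $I^-$ and $I^+$ be the blocks just before and after it. These two blocks contain no active index, and $y$ lies neither in them nor in the run.

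Put $\partial=\partial_{I^-}-\partial_{I^+}$. Then $\partial(T_u-T_v)=e_u-e_v$ for constants $e_u\in[0,1]$. They equal one on the run and vanish outside the run and $I^\pm$. Consequently, $\partial\Theta$ is an odd multiple of $s_0$, and in particular is not zero. Since $\Pi$ is smooth and compactly supported, writing $c=e^{i\Theta}A$ gives
$$\int e^{i\Theta}Ae^Hd\Delta=\frac i{\partial\Theta}\int e^{i\Theta}(\partial A+A\,\partial H)e^Hd\Delta,$$
where
$$\partial H=-\sum_{u,v}e_uK_\tau'(T_u-T_v)z_uz_v.$$

This identity replaces the term by terms of three kinds:

- The derivative falls on the factor containing $\Pi$. By (23), the bound for the squared norm gains $R^{-1}$.
- It falls on some $\Psi_l$. By (21), that bound gains $R^{-2}$.
- A new pair $(u,v)$ is added, with $u$ within $2R$ of an active index. Its factor $\Psi$ is a bounded multiple of $a(\pm is_0\widehat F_\tau+R^{-1}\widehat F_\tau')(t/R)$.

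Repeat the procedure $N$ times, where $N$ is fixed so that $n^2R^{-N}\to0$. This produces (24) with $q_0=2N+2$, and with at most $C_N$ terms for each ordered tuple of indices.

**Step 5: summation.** Put
$$W(r)=\langle r/R\rangle^{-2\gamma},\qquad \omega(r)=a^2\varepsilon^2L^{-2\gamma}\min(1,\langle r/R\rangle/L)^2.$$
By (21)–(23), a term obtained in $k$ steps, $m$ of which added a pair, satisfies
$$\int\frac{|c|^2}\Pi\,d\Delta\le C\,\omega(x-y)\,R^{-(k-m)}\prod_{l=1}^ma^2W(u_l-v_l). \tag{26}$$
The assumption $\alpha<1/4$ means that $2\gamma>1$. Hence
$$\sum_rW(r)\le CR,\qquad W*W\le CR\,W. \tag{27}$$

Consider the terms that are not closed after $N$ steps. Each new pair has $O(R)$ choices of $u_l$. Summation over that pair therefore contributes at most $Ca^2R^2\le C/R$. The total of (26) over these terms is $O(n^2R^{-N})=o(1)$.

For a closed term, join each $u_l$ to an earlier active index within distance $2R$. Join $v_l$ to $u_l$, and join $y$ to an active index within distance $2R$. This gives one of finitely many trees on the $2m+2$ indices. Bound each distance restriction by a constant times $W$. Summing over all indices except $x,y$ with (27) gives $CR^{2m}W(x-y)$. Since $aR\le1$, the total of (26) over closed terms is at most
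$$C\sum_{x,y}\omega(x-y)W(x-y)\le Cn\,a^2R\,\varepsilon^2L^{1-4\gamma}=Ca^2R=o(1).$$
The theorem follows from (25). $\square$

**Remark 4.** For $\alpha>1/4$, Theorems 3 and 4 show that $n^{-\beta/(2\beta+1)}$ is the minimax rate for $\alpha$, and for the pair $(s_0,\alpha)$, with or without the times. At $\alpha=1/4$ this holds up to a logarithm. For $\alpha<1/4$ and strengths at least $n^{-\eta}$, Theorems 3 and 5 match up to the factor $n^{2\eta}$, where $\eta$ is arbitrarily small. For $s_0$ alone, Theorem 4(b) shows that the best exponent tends to $1/2$ as $\beta\to\infty$.

## 7. Conclusion

Unobserved renewal sampling erases a cyclic pole from the spectrum, but fourth-order filter statistics recover both of its parameters. For smooth spectral factors their rate approaches $n^{-1/2}$. The optimal exponent for simultaneous estimation changes form at $\alpha=1/4$, the boundary of square integrability of the covariance.

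The following problems are not settled here:

- Proving Theorem 5 for poles whose strength is bounded below by a constant.
- Finding the exact exponent for $s_0$ alone at a finite $\beta$.
- Obtaining limit distributions, and estimators that adapt to $\beta$.
- Estimating $s_0$ when Assumption 3 is unavailable.
- Studying the finite-sample behaviour of the estimators numerically.

## References

[1] H. M. Alomari, A. Ayache, M. Fradon, A. Olenko. Estimation of cyclic long-memory parameters. *Scand. J. Stat.* 47 (2020), 104–133.

[2] A. Ayache, M. Fradon, R. Nanayakkara, A. Olenko. Asymptotic normality of simultaneous estimators of cyclic long-memory processes. *Electron. J. Stat.* 16 (2022), 84–115.

[3] A. Ayache, S. Kravchenko, A. Olenko. On filter-type estimation of discretely sampled cyclic long-memory processes. arXiv:2407.12444.

[4] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli* 22 (2016), 2442–2485.

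[5] J.-M. Bardet, C. A. Tudor. A wavelet analysis of the Rosenblatt process: chaos expansion and estimation of the self-similarity parameter. *Stochastic Process. Appl.* 120 (2010), 2331–2362.

[6] F. J. Beutler. Alias-free randomly timed sampling of stochastic processes. *IEEE Trans. Inform. Theory* 16 (1970), 147–152.

[7] J. Fröhlich, B. Zegarlinski. The high-temperature phase of long-range spin glasses. *Comm. Math. Phys.* 110 (1987), 121–155.

[8] L. Giraitis, J. Hidalgo, P. M. Robinson. Gaussian estimation of parametric spectral density with unknown pole. *Ann. Statist.* 29 (2001), 987–1023.

[9] L. Giraitis, P. M. Robinson, A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18 (1997), 49–60.

[10] R. Hanbury Brown, R. Q. Twiss. Correlation between photons in two coherent beams of light. *Nature* 177 (1956), 27–29.

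[11] J. Hidalgo. Semiparametric estimation for stationary processes whose spectra have an unknown pole. *Ann. Statist.* 33 (2005), 1843–1889.

[12] J. Hidalgo, P. Soulier. Estimation of the location and exponent of the spectral singularity of a long memory process. *J. Time Ser. Anal.* 25 (2004), 55–81.

[13] E. Masry. Discrete-time spectral estimation of continuous-time processes: the orthogonal series method. *Ann. Statist.* 8 (1980), 1100–1109.

[14] M. Ould Haye. Asymptotic behavior of the empirical process for Gaussian data presenting seasonal long-memory. *ESAIM Probab. Stat.* 6 (2002), 293–309.

[15] M. Ould Haye, A. Philippe. Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

[16] M. Ould Haye, A. Philippe, C. Robet. Inference for continuous-time long memory randomly sampled processes. arXiv:1908.06735.

[17] A. Philippe, M.-C. Viano. Random sampling of long-memory stationary processes. *J. Statist. Plann. Inference* 140 (2010), 1110–1124.

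[18] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50 (2022), 1833–1858.

[19] H. S. Shapiro, R. A. Silverman. Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* 8 (1960), 225–248.
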